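# Analyzing the $(1,\lambda)$ Evolution Strategy on Nonsmooth Nonconvex Functions via Gaussian Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yin, Rudolph, and Schwefel related the $(1,\lambda)$ evolution strategy on smooth convex functions to a differential equation, and asked for a nonsmooth extension. We prove one for every Borel objective function on $\mathbb R^d$. If the mutation strength is $ah(x)$, with $h$ Borel and of at most linear growth, then all weak limits as $a\to0$ solve an explicit differential inclusion.

Suppose also that the objective is locally Lipschitz and semialgebraic, and that $h$ is locally bounded away from zero off the Clarke critical set. Off that set, the limits then follow steepest descent, with dimension-free bounds on the speed. With Robbins–Monro step sizes, bounded runs approach the critical set with probability 1.

A uniquely solvable differential equation cannot replace the inclusion: for a convex function of three variables, no weak limit is deterministic. For Lipschitz, weakly convex functions that are bounded below, a suitable constant step size gives $\varepsilon$-stationarity of the Moreau envelope, in mean square along the run, within $O((1+d/\log\lambda)\varepsilon^{-4})$ generations.

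**Keywords**

Evolution strategy, stochastic approximation, differential inclusion, nonsmooth optimization, Gaussian isoperimetric inequality.

## 1. Introduction

This paper studies the $(1,\lambda)$ evolution strategy with small steps when the objective function $f$ need be neither smooth nor convex. We obtain a weak convergence theorem and an error bound for constant step size, and with-probability-1 (w.p.1) convergence for decreasing step size. The mutation and selection rules are left unchanged.

Yin, Rudolph, and Schwefel (1996) treated the strategy as a stochastic approximation scheme. They assumed that $f$ is convex with a bounded continuous Hessian, and that the mean step is continuous. Their error bounds and w.p.1 results also postulate a Liapunov function. They closed by asking whether the theory extends to nonsmooth functions, with differential inclusions in place of differential equations.

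Much has since been proved for smooth or scaling-invariant problems. Rudolph (1997) obtained rates for strongly convex functions. Adaptive non-elitist strategies were analyzed on the sphere by Auger (2005) and Akimoto, Auger, and Hansen (2022), on smooth scaling-invariant functions by Touré, Auger, and Hansen (2023), and near local minima, through quadratic models, by Gissler (2026). For the elitist $(1+1)$ strategy, Glasmachers (2020) established critical limit points and examined premature convergence. He (2026) gave complexity bounds for that strategy on smooth nonconvex functions.

The nonsmooth results known to us use more information than ranks, or use special geometry. Diouane, Gratton, and Vicente (2015) add a sufficient decrease test to the strategy. Paul and Bhatnagar (2025) use function values. El Bakkali et al. (2026) use noisy comparisons tied to function differences by a known link function. Scheinberg and Xiong (2026) use exact comparisons, but require level sets with tangent balls. Beyer (2001) computed progress rates on ridge functions in a large-dimension approximation.

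The difficulty at a kink is that the mean of the selected mutation has no single limit as the mutation strength vanishes. We write this mean as a mixture of Gaussian barycenters of sublevel sets and bound each barycenter by the Gaussian isoperimetric inequality. No derivative of $f$ is needed, and the constant obtained is exact for linear functions. This gives the following results.

1. For every Borel $f$, the weak limits solve a differential inclusion, provided that its solutions stay uniformly bounded on finite time intervals (Theorem 3.3). This answers the question above.
2. For locally Lipschitz $f$ obeying the chain rule, and mutation strengths that do not degenerate at noncritical points, the limits follow steepest descent off the critical set (Theorem 3.4). If the critical values have empty interior, bounded runs with Robbins–Monro step sizes approach that set w.p.1 (Theorem 5.1).
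3. For Lipschitz, weakly convex $f$ bounded below, there is an explicit Liapunov function and a nonasymptotic error bound (Theorems 4.1 and 5.3).
4. The speed of the limit can be random even when $f$ is convex (Theorem 4.2).

Once the mean step is controlled, we use established methods. The passage to differential inclusions follows Benaïm, Hofbauer, and Sorin (2005) and Roth and Sandholm (2013). The chain rule and Sard's property are used as in Davis, Drusvyatskiy, Kakade, and Lee (2020). We take the use of the Moreau envelope as a Liapunov function from Davis and Drusvyatskiy (2019).

Section 2 sets up the recursion, and Section 3 proves the limit theorem. Section 4 contains the error bound and the example. Section 5 treats decreasing step sizes, and Section 6 lists some remaining questions. The isoperimetric lemma is proved in the appendix.

## 2. Problem Setup

### 2.1 $(1,\lambda)$ Evolution Strategy

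Let $f:\mathbb R^d\to\mathbb R$, $\lambda\ge2$, and $x_0\in\mathbb R^d$. Let $z_n(i)$, for $n\ge0$ and $1\le i\le\lambda$, be independent copies of $Z\sim N(0,I_d)$. Write $E_n$ for conditional expectation given $\mathcal F_n=\sigma\{z_k(i):k<n,\ i\le\lambda\}$.

Given an $\mathcal F_n$-measurable mutation strength $\sigma_n\ge0$, let $j$ be the smallest index minimizing $f(x_n+\sigma_nz_n(j))$, and set

$$\xi_n=z_n(j),\qquad x_{n+1}=x_n+\sigma_n\xi_n. \tag{1}$$

Denote by $\zeta(x,\sigma)$ the mean of the selected vector when the parent is $x$ and the mutation strength is $\sigma$.

Let $c_\lambda$ be the expected maximum of $\lambda$ independent $N(0,1)$ variables. It is standard that $c_\lambda^2\le2\log\lambda$ and that $c_\lambda^2/\log\lambda$ is bounded away from zero. With $d_\lambda=d+\log\lambda$, we have

$$|\zeta(x,\sigma)|\le c_\lambda,\qquad E_n|\xi_n|^2\le4d_\lambda. \tag{2}$$

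The first bound follows from $v\cdot\xi_n\le\max_iv\cdot z_n(i)$. The second follows from Jensen's inequality and $E_ne^{|\xi_n|^2/4}\le\lambda2^{d/2}$.

### 2.2 A Recursive Algorithm

For a step size $a>0$ and a function $h:\mathbb R^d\to[0,\infty)$, take $\sigma_n=ah(x_n)$. With $m(x,a)=h(x)\zeta(x,ah(x))$, Equation 1 becomes

$$x_{n+1}=x_n+a\,m(x_n,a)+a\,h(x_n)(\xi_n-E_n\xi_n). \tag{3}$$

The choice $h\equiv1$ uses nothing but comparisons. Yin et al. (1996) take $h=H(\nabla f)$, where $H\ge0$ is continuous and vanishes exactly at $0$.

### 2.3 Assumptions

Let $h_*$ and $h^*$ be the lower and upper semicontinuous envelopes of $h$. For locally Lipschitz $f$, let $\partial f$ be the Clarke subdifferential. It is upper semicontinuous, with nonempty compact convex values (Clarke, 1983). Let $g_0(x)$ be the shortest vector in $\partial f(x)$, and put

$$L(x)=\max_{g\in\partial f(x)}|g|,\qquad \hat S=\{x:0\in\partial f(x)\}.$$

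The critical set $\hat S$ is closed. We call $f$ *weakly convex* if $f+\frac\ell2|\cdot|^2$ is convex for some $\ell>0$. The letter $K$ stands for constants that may change from line to line.

Condition (A) is always in force. The other two conditions are used only where stated.

**(A)** The functions $f$ and $h$ are Borel, and $h$ is bounded on bounded sets.

**(B)** The function $f$ is locally Lipschitz, and $h_*>0$ outside $\hat S$. For every absolutely continuous curve $y(\cdot)$ and almost every $t$,

$$\frac{d}{dt}f(y(t))=g\cdot\dot y(t)\quad\text{for all }g\in\partial f(y(t)). \tag{4}$$

**(C)** The function $f$ is bounded below and $L$-Lipschitz, and $f+\frac\ell2|\cdot|^2$ is convex, where $L,\ell>0$.

REMARK: The chain rule (4) holds for locally Lipschitz functions that are Clarke regular, which includes $C^1$ and weakly convex functions. It also holds for locally Lipschitz functions that are semialgebraic or, more generally, definable in an o-minimal structure (Davis et al., 2020, Section 5). In the definable case $f(\hat S)$ is finite (Bolte, Daniilidis, Lewis, & Shiota, 2007). The conditions on $h$ hold for $h\equiv1$, and for $h=H(g(\cdot))$ with $H$ as above and $g(\cdot)$ any Borel selection of $\partial f$.

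## 3. Convergence

The limit dynamics are defined through comparisons of function values alone. Let $|v|=1$ and $0<\alpha<1$. Call $(v,\alpha)$ a *descent pair at $x$* if, for some $r>0$,

$$f(y+s(v+\alpha e))<f(y)\quad\text{whenever } |y-x|<r,\ 0<s<r,\ |e|\le1. \tag{5}$$

This is a variant of the notion of a hypertangent direction (see Clarke, 1983). Define

$$D(x)=\{w:\ |w|\le c_\lambda,\ \ v\cdot w\ge\alpha c_\lambda\text{ for every descent pair }(v,\alpha)\text{ at }x\},$$

$$M(x)=\{sw:\ h_*(x)\le s\le h^*(x),\ w\in D(x)\}.$$

Both sets are compact and convex. A descent pair at $x$ is a descent pair at all nearby points, so $D$ and $M$ have closed graphs. At a point without descent pairs, $D(x)$ is a ball and only limits the speed.

**THEOREM 3.1:** *Let $f$ be Borel. If $y_k\to x$ and $0<\sigma_k\to0$, then every limit point of $\zeta(y_k,\sigma_k)$ belongs to $D(x)$. In particular, $D(x)$ is nonempty.*

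The proof rests on the next lemma, which is established in the appendix.

**LEMMA 3.2:** *Let $G:\mathbb R^d\to\mathbb R$ be Borel. Among $\lambda$ independent copies of $Z$, let $\xi$ be the first at which $G$ is smallest. Let $v\in\mathbb R^d$ and $b\ge0$ satisfy $|v|+b\sqrt d\le1$, and put $Q(z)=v\cdot z+b(d-|z|^2)$.*

1. *Let $0<\alpha\le1$ and $R>0$. Suppose that $G(z+s(v-bz+\alpha e))<G(z)$ whenever $|z|\le R$, $|e|\le1$, and $0<s\le1/2$. Then, with an absolute constant $K$,*
$$EQ(\xi)\ge\alpha c_\lambda-K\lambda\,P(|Z|>R)^{1/2}.$$
2. *If $G(z+s(v-bz))\le G(z)$ for all $z$ and all $0<s\le1/2$, then $EQ(\xi)\ge0$.*

PROOF OF THEOREM 3.1: Let $(v,\alpha)$ and $r$ satisfy (5). For large $k$, the first part of the lemma applies to $G(z)=f(y_k+\sigma_kz)$ with $b=0$ and $R=r/(2\sigma_k)$. Since $R\to\infty$, we obtain $\liminf_kv\cdot\zeta(y_k,\sigma_k)\ge\alpha c_\lambda$. The bound on the norm and the existence of limit points follow from (2). $\square$

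Define $x^a(t)=x_n$ for $na\le t<(n+1)a$. Consider the inclusion

$$\dot x\in M(x). \tag{6}$$

A solution is an absolutely continuous curve satisfying (6) almost everywhere. Let $\mathcal X_T$ be the set of solutions on $[0,T]$ that start at $x_0$.

**THEOREM 3.3:** *Assume (A). Suppose that, for each $T$, the solutions of (6) that start at $x_0$ and are defined on intervals $[0,T']\subset[0,T]$ are uniformly bounded. Then, for each $T$,*

$$\inf_{y\in\mathcal X_T}\ \sup_{t\le T}|x^a(t)-y(t)|\to0\quad\text{in probability as }a\to0. \tag{7}$$

*Along any sequence $a\to0$, the processes $x^a(\cdot)$ are tight in the Skorokhod space $D^d[0,\infty)$, and every weak limit solves (6) w.p.1.*

REMARK: By Gronwall's inequality, the boundedness hypothesis holds whenever $h(x)\le K(1+|x|)$.

Suppose that $f$ is $C^1$ and $h=H(\nabla f)$. Where $\nabla f\ne0$, the vector $v=-\nabla f/|\nabla f|$ forms a descent pair with every $\alpha<1$, so $D(x)=\{c_\lambda v\}$. Thus (6) reduces to

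$$\dot x=-c_\lambda H(\nabla f(x))\,\frac{\nabla f(x)}{|\nabla f(x)|},$$

with right side $0$ at critical points. This is the equation in Theorem 3.3 of Yin et al. (1996), with their mean step evaluated in the limit of vanishing mutation strength. Convexity, second derivatives, and their continuity assumption on the mean step are therefore unnecessary even in the smooth case.

PROOF OF THEOREM 3.3: There are four steps.

*Step 1 (a compactness principle).* This step uses only (A). Let $y_k(\cdot)$ be uniformly bounded step functions on $[0,T]$. Let $a_k(\cdot)$ be positive step functions tending uniformly to $0$. Suppose that

$$\sup_{t\le T}\Big|y_k(t)-y_k(0)-\int_0^tm(y_k(s),a_k(s))\,ds\Big|\to0. \tag{8}$$

We show that a subsequence converges uniformly to a solution of (6).

The integrands are uniformly bounded. By the Arzelà–Ascoli theorem, we may assume that $y_k\to y$ uniformly, with $y$ Lipschitz. For fixed $s$, the limit points of $h(y_k(s))$ lie in $[h_*(y(s)),h^*(y(s))]$. Theorem 3.1 then places every limit point of $m(y_k(s),a_k(s))$ in $M(y(s))$. This includes subsequences on which $h(y_k(s))=0$, because then $h_*(y(s))=0$ and $0\in M(y(s))$.

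For $v\in\mathbb Q^d$, it follows that

$$\psi_v(s):=\limsup_k\,v\cdot m(y_k(s),a_k(s))\le\max_{w\in M(y(s))}v\cdot w.$$

Fatou's lemma gives $v\cdot(y(t')-y(t))\le\int_t^{t'}\psi_v(s)\,ds$ for $t<t'$. Hence, for almost every $s$, we have $v\cdot\dot y(s)\le\max_{w\in M(y(s))}v\cdot w$ for all rational $v$. Since $M(y(s))$ is compact and convex, it contains $\dot y(s)$.

The same argument, with the closed graph of $M$ in place of Theorem 3.1, shows that uniform limits of solutions are solutions.

*Step 2 (bounded $h$).* Let $e^a$ be the supremum in (8) for the path $x^a$ and the constant step size $a$. By (2), (3), and Doob's inequality, $E(e^a)^2=O(a)$. For $a\le1$, the paths with $e^a\le1$ are uniformly bounded on $[0,T]$.

Given $\varepsilon>0$, there is a $\delta>0$ such that every path with $a\le\delta$ and $e^a\le\delta$ lies within $\varepsilon$ of $\mathcal X_T$. Otherwise, a sequence of exceptions would contradict Step 1. This proves (7) for bounded $h$.

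*Step 3 (truncation).* Choose $N$ so that all the solutions in the hypothesis stay in $\{|x|<N\}$. Replace $h$ by $\min\{h,\sup_{|x|\le N+1}h(x)\}$. This does not change $M$ on $\{|x|\le N\}$. Solutions of the modified inclusion that start at $x_0$ therefore cannot reach $|x|=N$ by time $T$, and they belong to $\mathcal X_T$.

Let $0<\varepsilon<1$. By Step 2, with probability tending to $1$ the modified path stays within $\varepsilon$ of such a solution. It then remains in $\{|x|\le N+1\}$, where the two recursions agree. Thus (7) holds in general.

*Step 4 (weak limits).* The set $\mathcal X_T$ is bounded, equi-Lipschitz, and closed. Hence (7) implies tightness, with continuous limit paths. The distance to $\mathcal X_T$ is a functional that is continuous at continuous paths. It therefore vanishes w.p.1 for every weak limit and every integer $T$. $\square$

Under (B), the inclusion determines the direction of motion at noncritical points.

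**THEOREM 3.4:** *Assume (A) and (B), and let $x(\cdot)$ solve (6). For almost every $t$ with $x(t)\notin\hat S$,*

$$\dot x=-\beta\,\frac{g_0(x)}{|g_0(x)|},\qquad c_\lambda h_*(x)\frac{|g_0(x)|}{L(x)}\le\beta\le c_\lambda h^*(x). \tag{9}$$

*The function $f(x(t))$ is nonincreasing. If $x(0)\notin\hat S$, then $f(x(t))<f(x(0))$ for $t>0$.*

*If $f$ is also weakly convex, then until it meets $\hat S$, the curve $x(\cdot)$ is an increasing time change of the unique solution of $\dot y\in-\partial f(y)$ with $y(0)=x(0)$.*

REMARK: The dimension does not enter (9). On the axis of the sharp ridge $f(s,y)=s+k|y|$, with $h\equiv1$, the lower bound is $c_\lambda/\sqrt{1+k^2}$. This is the progress rate per unit mutation strength given by the large-dimension approximation of Beyer (2001).

PROOF OF THEOREM 3.4: Fix $x\notin\hat S$. We first show that

$$D(x)\subset C:=\{-sg:\ g\in\partial f(x),\ s\ge c_\lambda/L(x)\}. \tag{10}$$

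The set $C$ is convex, and it is closed because $0\notin\partial f(x)$. Put $\mu(v)=\min_{g\in\partial f(x)}(-v\cdot g)$. If $w\notin C$, strict separation gives a unit vector $v$ with

$$\mu(v)\ge0,\qquad v\cdot w<c_\lambda\mu(v)/L(x).$$

The function $\mu$ is continuous, positively homogeneous, and superadditive, and $\mu(-g_0(x))=|g_0(x)|^2>0$. After adding a small multiple of $-g_0(x)$ to $v$ and normalizing, we may assume $\mu(v)>0$.

Let $0<\alpha<\mu(v)/L(x)$. For $g\in\partial f(x)$ and $|e|\le1$,

$$g\cdot(v+\alpha e)\le-\mu(v)+\alpha L(x)<0.$$

By upper semicontinuity, the left side is also negative for subgradients at points near $x$. Lebourg's mean value theorem (Clarke, 1983) shows that $(v,\alpha)$ is a descent pair. Taking $\alpha$ close to $\mu(v)/L(x)$ gives $w\notin D(x)$, which proves (10).

Thus, at almost every noncritical time, $\dot x=-sg$ with $g\in\partial f(x)$ and $s\ge c_\lambda h_*(x)/L(x)>0$. By (4), every $\tilde g\in\partial f(x)$ satisfies $\tilde g\cdot g=|g|^2$, so $|\tilde g|\ge|g|$. Hence $g=g_0(x)$, and (9) follows.

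By (4) again, the derivative of $f(x(t))$ is $-\beta|g_0(x)|<0$ at almost every noncritical time, and $0$ at almost every critical time. Since $\hat S$ is closed, both monotonicity assertions follow.

Finally, on a compact time interval before $\hat S$ is reached, $\beta/|g_0(x)|$ lies between positive constants. Therefore $\tau(t)=\int_0^t\beta/|g_0(x)|\,ds$ is bi-Lipschitz there, and $x\circ\tau^{-1}$ solves $\dot y\in-\partial f(y)$. For weakly convex $f$, this inclusion has exactly one solution from each initial point (Brézis, 1973). $\square$

## 4. Further Asymptotic Results

We first give an error bound that is valid for every step size. We then show that the speed in (9) can remain random in the limit.

### 4.1 An Upper Bound on the Stationarity Error

Under (C), define the Moreau envelope

$$V(x)=\min_y\{f(y)+\ell|y-x|^2\},$$

and let $\hat x$ be the unique minimizer. The function $V$ has a Lipschitz gradient, and

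$$\nabla V(x)=2\ell(x-\hat x)\in\partial f(\hat x),\qquad \inf f\le V\le f$$

(see Davis & Drusvyatskiy, 2019). Thus $|\nabla V(x)|\le\varepsilon$ places $x$ within $\varepsilon/(2\ell)$ of a point that has a subgradient of norm at most $\varepsilon$.

**THEOREM 4.1:** *Assume (C), and let $\Delta>0$ satisfy $\Delta\ge f(x_0)-\inf f$. The following statements hold with an absolute constant $K$.*

1. *For any $\mathcal F_n$-measurable $\sigma_n\ge0$,*
$$E_nV(x_{n+1})\le V(x_n)-\frac{c_\lambda\sigma_n}{4L}|\nabla V(x_n)|^2+K\ell d_\lambda\sigma_n^2. \tag{11}$$
2. *If $\sigma_k=a$ for all $k$, then*
$$\frac1n\sum_{k<n}E|\nabla V(x_k)|^2\le\frac{4L}{c_\lambda}\Big(\frac{\Delta}{na}+K\ell d_\lambda a\Big).$$
*For $a=(\Delta/(\ell d_\lambda n))^{1/2}$, the left side is at most $\varepsilon^2$ once*
$$n\ge K\Big(1+\frac d{\log\lambda}\Big)\frac{L^2\ell\Delta}{\varepsilon^4}.$$

PROOF: The second part follows by summing (11). To prove (11), write $x,\sigma,\xi,\zeta$ for $x_n,\sigma_n,\xi_n,E_n\xi_n$. We may assume $\sigma>0$. Put $\delta=|\hat x-x|$ and $R=\delta/(2\sigma)$, and note that $2\ell\delta=|\nabla V(x)|\le L$. Using $\hat x$ as a trial point in the definition of $V(x+\sigma\xi)$ gives

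$$E_nV(x_{n+1})-V(x)\le-2\ell\sigma\,\zeta\cdot(\hat x-x)+\ell\sigma^2E_n|\xi|^2. \tag{12}$$

Suppose first that $R^2<16d_\lambda$. Then $c_\lambda\delta\le Kd_\lambda\sigma$, so by (2) the right side of (12) is at most $K\ell d_\lambda\sigma^2$. Also,

$$\frac{c_\lambda\sigma}{4L}|\nabla V(x)|^2\le\frac12c_\lambda\sigma\ell\delta\le K\ell d_\lambda\sigma^2.$$

Hence (11) holds in this case.

Now suppose that $R^2\ge16d_\lambda$. The function $f+\ell|\cdot-x|^2$ is $\ell$-strongly convex with minimizer $\hat x$. Therefore, for every $y$,

$$f(y)-f(\hat x)-\frac\ell2|y-\hat x|^2\ge\ell(\delta^2-|y-x|^2).$$

Put $\rho=\ell\delta^2/(2L)$. For $|y-x|\le\delta/2$, $0<t\le1$, and $|e|\le1$, weak convexity and the Lipschitz condition yield

$$\begin{aligned}f(y+t(\hat x-y+\rho e))&\le f(y)-t\Big(f(y)-f(\hat x)-\frac\ell2|y-\hat x|^2\Big)+tL\rho\\&\le f(y)-t\ell\delta^2/4<f(y).\end{aligned}$$

With $y=x+\sigma z$ and $t=sb$, this is the hypothesis of the first part of Lemma 3.2 for

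$$G(z)=f(x+\sigma z),\qquad v=\frac{\hat x-x}{2\delta},\qquad b=\frac\sigma{2\delta},\qquad\alpha=\frac\rho{2\delta}.$$

Here $|v|+b\sqrt d\le1$ and $\alpha\le1/8$. Since $P(|Z|>R)\le2^{d/2}e^{-R^2/4}$,

$$\delta\lambda P(|Z|>R)^{1/2}\le2\sigma R\,e^{d_\lambda-R^2/8}\le2\sigma R\,e^{-R^2/16}\le K\sigma.$$

Multiplying the conclusion of the lemma by $2\delta$, we obtain

$$\zeta\cdot(\hat x-x)\ge c_\lambda\rho+\sigma(E_n|\xi|^2-d)-K\sigma.$$

The right side of (12) is thus at most $-2\ell\sigma c_\lambda\rho+K\ell d\sigma^2$. Since $2\ell\rho=|\nabla V(x)|^2/(4L)$, this proves (11). $\square$

### 4.2 A Convex Function with a Random Limit

For convex functions, Theorem 3.4 determines the curve traced by the limit. One might expect the motion along that curve to be determined too, but this fails. Superscripts in parentheses denote coordinates.

**THEOREM 4.2:** *Let $d=3$, $\lambda\ge2$, $h\equiv1$, $x_0=0$, and*

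$$f(x)=x^{(1)}+\max\{|x^{(2)}|,(x^{(3)})^2\}.$$

*Every weak limit of $x^a(\cdot)$ as $a\to0$ has the form $(-X(t),0,0)$, with $c_\lambda/\sqrt2\le\dot X\le c_\lambda$ almost everywhere. No weak limit is deterministic.*

REMARK: The third coordinate fluctuates on the scale $\sqrt a$. The flat floor of the valley then has a width of order $a$, comparable to one mutation. Fluctuations that vanish in the limit therefore change the speed by an amount of order one.

PROOF OF THEOREM 4.2: The function has no critical points, and $\partial f=\{1\}\times[-1,1]\times\{0\}$ on the first axis. Theorems 3.3 and 3.4 give the stated form of the limits. Fix a sequence $a\to0$, with $a\le1$, along which $x^a$ converges weakly. In this proof $K$ may depend on $\lambda$.

*Step 1 (a coupled selection).* Put $U_n=x_n^{(2)}/a$, $Y_n=x_n^{(3)}/\sqrt a$, and $W_n=Y_n^2$. The strategy selects the mutation that minimizes

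$$z^{(1)}+\max\{|U_n+z^{(2)}|,(Y_n+\sqrt a\,z^{(3)})^2\}.$$

Among the same mutations, let $\bar\xi_n$ minimize

$$z^{(1)}+\max\{|U_n+z^{(2)}|,W_n\},$$

and write $E_n\bar\xi_n=\bar\zeta(U_n,W_n)$.

The two criteria differ by at most $e(z)=2\sqrt a\,|Y_nz^{(3)}|+a(z^{(3)})^2$. If they select different indices $i$ and $j$, then $z_n^{(1)}(i)-z_n^{(1)}(j)$ lies in an interval of length at most $e(z_n(i))+e(z_n(j))$. This interval is determined by $\mathcal F_n$ and the other two coordinates of the mutations. The $N(0,2)$ density at $t$, multiplied by $1+t^2$, is bounded. Integrating over the first coordinates, then over the others, and summing over $i,j$, we get

$$E_n|\xi_n-\bar\xi_n|+E_n|\xi_n-\bar\xi_n|^2\le K\sqrt a\,(1+|Y_n|). \tag{13}$$

*Step 2 (the third coordinate).* The second criterion ignores $z^{(3)}$, so the variables $\bar\xi_n^{(3)}$ are independent and $N(0,1)$. The interpolation of $B_n=\sqrt a\sum_{k<n}\bar\xi_k^{(3)}$ converges weakly to a Brownian motion $B$. Moreover,

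$$Y_n-B_n=\sqrt a\sum_{k<n}(\xi_k^{(3)}-\bar\xi_k^{(3)}).$$

By (13) and Gronwall's inequality, $E\max_{n\le1/a}|Y_n|\le K$. Up to time $1/a$, the martingale part of $Y_n-B_n$ has second moment $O(\sqrt a)$. Its predictable part has increments bounded by $Ka(1+|Y_n|)$.

The interpolations of $(x_n,Y_n,B_n)$ on $[0,1]$ are therefore tight, with continuous limits. Pass to a further subsequence with limit $(x,Y,B)$. Then

$$|B(1)|\le K\Big(1+\max_{t\le1}|Y(t)|\Big).$$

Hence $\max_{t\le1}Y(t)^2$ is finite w.p.1, but exceeds every constant with positive probability. Fix $q$ such that

$$\Omega_1=\Big\{\max_{t\le1}Y(t)^2<q\Big\}$$

has positive probability.

*Step 3 (the mean of the coupled selection).* Consider selection by a criterion $z^{(1)}+k(z^{(2)})$ with $k$ continuous. We use three observations.

- Ties have probability zero. By dominated convergence, the selected mean is continuous under pointwise convergence of $k$, up to additive constants.
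- If $k$ is not constant, then with positive probability the selected vector does not have the smallest first coordinate. The first coordinate of the mean then exceeds $-c_\lambda$.
- The density of the selected vector relative to $N(0,I_3)$ is a strictly decreasing function of the criterion. Suppose $k(t)\ge k(-t)$ for all $t>0$. Reflecting $z^{(2)}$ shows that the second coordinate of the mean is at most $0$. It is negative if $k(t)>k(-t)$ for some $t>0$.

The last observation and symmetry give $u\bar\zeta^{(2)}(u,W)\le0$ for all $u$ and $W\ge0$. We now choose positive constants $\delta,R,\eta,w_0$, in this order, such that

$$\begin{aligned}-\bar\zeta^{(1)}(u,W)&\le c_\lambda-3\delta&&\text{if }0\le W\le q,\\-\bar\zeta^{(1)}(u,W)&\ge c_\lambda-\delta&&\text{if }|u|\le W-R,\\|\bar\zeta^{(2)}(u,W)|&\ge\eta&&\text{if }|u|>W-R\text{ and }W\ge w_0.\end{aligned} \tag{14}$$

For the first line, take any sequence of parameters with $W\le q$. Along a subsequence, the functions $k$ converge, up to constants, to $\max\{|u+t|,W\}$ for some $u,W$, or to $\pm t$. None of these limits is constant, so the supremum of $-\bar\zeta^{(1)}$ is less than $c_\lambda$.

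For the second line, selection depends only on $z^{(1)}$ whenever all the second coordinates lie in $[-R,R]$. A large $R$ therefore suffices.

For the third line, take $W_j\to\infty$ and $|u_j|>W_j-R$. By symmetry and passage to a subsequence, assume $u_j>0$ and $u_j-W_j\to r\in[-R,\infty]$. Up to constants, the limit function is $k(t)=\max\{t,-r\}$. For this function the second coordinate of the mean is negative. Thus $\bar\zeta^{(2)}(u_j,W_j)$ cannot tend to zero.

*Step 4 (two different speeds).* Choose $w\ge w_0$ with $c_\lambda\lambda/(\eta w)\le\delta$. By Step 2 and continuity of $Y$, there are rationals $0\le t_0<t_1\le1$ such that

$$\Omega_2=\Big\{\min_{t_0\le t\le t_1}Y(t)^2>w+R\Big\}$$

has positive probability. Put $\tau=t_1-t_0$. Below, sums run over $\lfloor t_0/a\rfloor\le n<\lfloor t_1/a\rfloor$, and $o(1)$ denotes terms tending to zero in probability. By (2), (13), and Step 2,

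$$-a\sum\xi_n^{(1)}=-a\sum\bar\zeta^{(1)}(U_n,W_n)+o(1). \tag{15}$$

The left side converges, jointly with the interpolation of $Y_n$, to $X(t_1)-X(t_0)$.

Define $\chi$ by $\chi(0)=0$ and $\chi'(u)=\max\{-w,\min\{u,w\}\}$. Then $0\le\chi(u)\le w|u|$, and

$$\chi(U_{n+1})\le\chi(U_n)+\chi'(U_n)\xi_n^{(2)}+\frac12\sum_{i=1}^\lambda z_n^{(2)}(i)^2.$$

Sum over $n$ and multiply by $a$. The initial term is at most $w|x^{(2)}_{\lfloor t_0/a\rfloor}|$, which is $o(1)$ because the limit lies on the first axis. Since $\chi'$ is bounded, we may replace $\xi_n^{(2)}$ by $\bar\zeta^{(2)}(U_n,W_n)$, as in (15). The sign property from Step 3 and the law of large numbers give

$$a\sum\min\{|U_n|,w\}\,|\bar\zeta^{(2)}(U_n,W_n)|\le\lambda\tau/2+o(1).$$

By the third line of (14),

$$a\sum I_{\{W_n\ge w+R,\ |U_n|>W_n-R\}}\le\frac{\lambda\tau}{2\eta w}+o(1). \tag{16}$$

Now apply the first two lines of (14) to (15). At the indices counted in (16), use only $-\bar\zeta^{(1)}\ge-c_\lambda$, which costs at most $\delta\tau+o(1)$ in total. The events $\Omega_1$ and $\Omega_2$ are defined by strict inequalities for continuous paths, so the estimates pass to the limit. W.p.1,

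$$X(t_1)-X(t_0)\le(c_\lambda-3\delta)\tau\ \text{ on }\Omega_1,\qquad X(t_1)-X(t_0)\ge(c_\lambda-2\delta)\tau\ \text{ on }\Omega_2.$$

Both events have positive probability. Hence $X(t_1)-X(t_0)$ is not almost surely constant. $\square$

## 5. Algorithms with Decreasing Step Size

In this section $\sigma_n=a_nh(x_n)$, where the numbers $a_n>0$ satisfy the Robbins–Monro conditions

$$\sum_na_n=\infty,\qquad\sum_na_n^2<\infty. \tag{17}$$

We use the theorem of Robbins and Siegmund (1971) in the following form. If nonnegative adapted variables satisfy $E_n\Theta_{n+1}\le(1+Ka_n^2)\Theta_n-\Gamma_n+Ka_n^2$, then w.p.1 $\Theta_n$ converges and $\sum_n\Gamma_n<\infty$.

### 5.1 W.p.1 Convergence

**THEOREM 5.1:** *Assume (A), (B), and (17), and suppose that $f(\hat S)$ has empty interior. Then, w.p.1 on the event $\{\sup_n|x_n|<\infty\}$, the values $f(x_n)$ converge and every limit point of $\{x_n\}$ belongs to $\hat S$.*

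REMARK: Every locally Lipschitz semialgebraic function meets the conditions on $f$, and so does every convex function.

PROOF OF THEOREM 5.1: Stop the series $\sum_na_nh(x_n)(\xi_n-E_n\xi_n)$ when $|x_n|$ first exceeds an integer $N$. The result is a martingale bounded in $L^2$. The series therefore converges w.p.1 on the event that the iterates are bounded. Fix such a sample path.

Put $t_n=\sum_{k<n}a_k$ and $\bar x(t)=x_n$ on $[t_n,t_{n+1})$. For any $s_k\to\infty$, the shifts $\bar x(s_k+\cdot)$ satisfy (8) on $[0,1]$. By Step 1 of the proof of Theorem 3.3, a subsequence converges uniformly to a solution $y$ of (6).

Suppose that $f(x_n)$ does not converge. Choose $\kappa\notin f(\hat S)$ and $\kappa'$ with

$$\liminf_nf(x_n)<\kappa<\kappa'<\limsup_nf(x_n).$$

We claim that, for all large $t$, the inequality $f(\bar x(t))\le\kappa$ implies

$$f(\bar x(t+1))\le\kappa\quad\text{and}\quad\sup_{t\le s\le t+1}f(\bar x(s))\le\kappa'.$$

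Otherwise, some limit $y$ has $f(y(0))\le\kappa$ and either $f(y(1))\ge\kappa$ or $\max_sf(y(s))\ge\kappa'$. Theorem 3.4 excludes the second possibility. In the first, it forces $f(y(\cdot))\equiv\kappa$ and $y(0)\in\hat S$, contrary to the choice of $\kappa$. This proves the claim.

There are arbitrarily large $t$ with $f(\bar x(t))\le\kappa$. Iterating the claim gives $\limsup_nf(x_n)\le\kappa'$, a contradiction.

Thus $f(x_n)$ converges, and $f$ is constant along every limit $y$. Every limit point of $\{x_n\}$ is the initial point of such a curve, and so belongs to $\hat S$ by Theorem 3.4. $\square$

For convex functions, boundedness requires neither smoothness nor an assumed Liapunov function.

**COROLLARY 5.2:** *Let $f$ be convex and attain its minimum. Assume (17), and let $h$ be Borel, with $h(x)\le K(1+|x|)$ and $h_*>0$ outside $\hat S$. Then $x_n$ converges w.p.1 to a minimizer.*

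PROOF: Let $\theta$ be a minimizer, and suppose $\sigma_n>0$. By convexity, the second part of Lemma 3.2 applies to $G(z)=f(x_n+\sigma_nz)$, with $v=b(\theta-x_n)/\sigma_n$ and $b>0$ small. It gives

$$E_n\xi_n\cdot(\theta-x_n)\ge\sigma_n(E_n|\xi_n|^2-d).$$

Consequently,

$$E_n|x_{n+1}-\theta|^2\le|x_n-\theta|^2+2d\sigma_n^2\le(1+Ka_n^2)|x_n-\theta|^2+Ka_n^2.$$

This also holds when $\sigma_n=0$.

Hence, w.p.1, $|x_n-\theta|$ converges for every $\theta$ in a countable dense subset of $\hat S$, and therefore for every $\theta\in\hat S$. In particular, the iterates are bounded. Theorem 5.1 supplies a limit point $\theta\in\hat S$, and for this point $|x_n-\theta|\to0$. $\square$

### 5.2 Weakly Convex Functions

Under (C), neither bounded iterates nor a condition on the critical values is needed.

**THEOREM 5.3:** *Assume (C) and (17), and let $h\equiv1$. Then w.p.1, $V(x_n)$ converges and $\nabla V(x_n)\to0$.*

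PROOF: Apply the Robbins–Siegmund theorem to $V(x_n)-\inf f$, using (11). W.p.1, $V(x_n)$ converges and

$$\int_0^\infty|\nabla V(\bar x(t))|^2\,dt=\sum_na_n|\nabla V(x_n)|^2<\infty.$$

The martingale series in the proof of Theorem 5.1 now converges w.p.1 without stopping. Therefore $|\bar x(t+s)-\bar x(t)|\le c_\lambda s+o(1)$ as $t\to\infty$, uniformly in $0\le s\le1$.

Suppose that $|\nabla V(x_n)|\ge\varepsilon>0$ infinitely often. Since $\nabla V$ is Lipschitz, the integrand is then at least $\varepsilon^2/4$ on infinitely many disjoint intervals of a fixed length. This contradicts the finiteness of the integral. $\square$

## 6. Concluding Remarks

The stochastic approximation analysis of the $(1,\lambda)$ strategy extends to nonsmooth functions, as Yin et al. (1996) anticipated, and it does not need convexity. Under (B), the limits follow steepest descent at noncritical points. Their speed is bounded explicitly, but it need not be deterministic.

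Several questions remain. We have not identified the law of the limit in Theorem 4.2, nor shown that it is unique. We do not know whether the limits descend on Lipschitz functions that violate the chain rule. Theorem 5.1 applies only to bounded runs and does not exclude saddle points. Finally, the limit theorems concern mutation strengths of the form $ah(x_n)$ or $a_nh(x_n)$. Inequality 11 holds for any adapted mutation strength shared by the offspring, but convergence under cumulative adaptation would also require control of the strengths that the rule produces.

## Appendix: Mean of the Selected Mutation

Let $\gamma$ be the law of $Z$, let $\Phi$ be the $N(0,1)$ distribution function, and put $J(p)=\Phi'(\Phi^{-1}(p))$, with $J(0)=J(1)=0$. The function $J$ is concave, and hence subadditive. Also,

$$J(p)=E\big[Z^{(1)}I_{\{Z^{(1)}\ge\Phi^{-1}(1-p)\}}\big]\le\sqrt p.$$

The Gaussian isoperimetric inequality (Borell, 1975; Sudakov & Tsirel'son, 1978) states that, for every Borel set $A$ and every $t>0$,

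$$\gamma\{z:\operatorname{dist}(z,A)<t\}\ge\Phi(\Phi^{-1}(\gamma(A))+t). \tag{18}$$

PROOF OF LEMMA 3.2: *Step 1 (a mixture representation).* Describing rank-based selection through quantiles is standard; see Ollivier, Arnold, Auger, and Hansen (2017). Put

$$F_-(z)=P(G(Z)<G(z)),\qquad F_+(z)=P(G(Z)\le G(z)).$$

The density of $\xi$ relative to $\gamma$ is $\sum_{i=1}^\lambda(1-F_+)^{i-1}(1-F_-)^{\lambda-i}$. This is the average of $\lambda(1-u)^{\lambda-1}$ over $u\in[F_-,F_+]$.

Let $\vartheta$ be uniform on $[0,1]$ and independent of $Z$. For $0<p<1$, define

$$\pi_p(z)=P\big(F_-(z)+\vartheta(F_+(z)-F_-(z))\le p\big),\qquad\omega(p)=\lambda(\lambda-1)(1-p)^{\lambda-2}.$$

Since $\int_u^1\omega(p)\,dp=\lambda(1-u)^{\lambda-1}$, Fubini's theorem gives

$$EQ(\xi)=\int_0^1\omega(p)\,E[\pi_p(Z)Q(Z)]\,dp. \tag{19}$$

The randomized probability integral transform of $G(Z)$ is uniform, so $E\pi_p(Z)=p$. If $G(z')<G(z)$, then $F_+(z')\le F_-(z)$. Therefore

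$$G(z')<G(z)\ \text{ and }\ \pi_p(z)>0\quad\Longrightarrow\quad\pi_p(z')=1. \tag{20}$$

In particular, $\pi_p$ is a nonincreasing function of $G$. The weight $\omega$ has total mass $\lambda$. Taking $G(z)=-z^{(1)}$ and $Q(z)=z^{(1)}$ in (19) gives

$$\int_0^1\omega(p)J(p)\,dp=c_\lambda. \tag{21}$$

*Step 2 (perturbing the normal law).* For $0\le s\le1/2$, put $\tau=1-sb\ge1/2$, and let $k_s$ be the density of $Z_s=\tau Z+sv$. With $u=(z-sv)/\tau$, differentiation gives

$$\partial_s\log k_s(z)=\frac{Q(u)}\tau,\qquad\partial_s^2\log k_s(z)=\frac{bQ(u)+(v-2bu)\cdot(bu-v)}{\tau^2}.$$

Under $k_s$, the vector $u$ is standard normal. We have $EQ(Z)^2=|v|^2+2b^2d\le2$ and $b^2E|Z|^2\le1$. Hence $\int|\partial_s^2k_s(z)|\,dz\le K$ for an absolute constant $K$. By Taylor's formula,

$$\big|E\pi_p(Z_s)-p-s\,E[\pi_p(Z)Q(Z)]\big|\le Ks^2. \tag{22}$$

Under the hypothesis of the second part, $\pi_p(Z_s)\ge\pi_p(Z)$. Letting $s\downarrow0$ in (22) gives $E[\pi_p(Z)Q(Z)]\ge0$, and (19) proves that part.

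*Step 3 (isoperimetry).* For the first part, put

$$\eta=P(|Z|>R),\qquad s=\sqrt\eta/2,\qquad p'=\max\{p-\eta,0\}.$$

The set $A=\{z:|z|\le R,\ \pi_p(z)>0\}$ has $\gamma(A)\ge p'$. If $\operatorname{dist}(Z,A)<s\alpha$, write $Z=z+s\alpha e$ with $z\in A$ and $|e|\le1$. Then

$$Z_s=z+s(v-bz+\alpha\tau e).$$

The hypothesis gives $G(Z_s)<G(z)$, so $\pi_p(Z_s)=1$ by (20). From (18) and $|\Phi''|\le1$,

$$E\pi_p(Z_s)\ge\Phi(\Phi^{-1}(p')+s\alpha)\ge p'+s\alpha J(p')-s^2.$$

Subadditivity gives $J(p')\ge J(p)-\sqrt\eta$. Comparing with (22), we find

$$E[\pi_p(Z)Q(Z)]\ge\alpha J(p)-\sqrt\eta-\eta/s-Ks\ge\alpha J(p)-K\sqrt\eta.$$

Integrating against $\omega$, and using (19) and (21), completes the proof. $\square$

## References

Akimoto, Y., Auger, A., & Hansen, N. (2022). An ODE method to prove the geometric convergence of adaptive stochastic algorithms. *Stochastic Processes and their Applications, 145*, 269–307.

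Auger, A. (2005). Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains. *Theoretical Computer Science, 334*, 35–69.

Benaïm, M., Hofbauer, J., & Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization, 44*, 328–348.

Beyer, H.-G. (2001). On the performance of $(1,\lambda)$-evolution strategies for the ridge function class. *IEEE Transactions on Evolutionary Computation, 5*, 218–235.

Bolte, J., Daniilidis, A., Lewis, A., & Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization, 18*, 556–572.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae, 30*, 207–216.

Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. Amsterdam: North-Holland.

Clarke, F. H. (1983). *Optimization and nonsmooth analysis*. New York: Wiley.

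Davis, D., & Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization, 29*, 207–239.

Davis, D., Drusvyatskiy, D., Kakade, S., & Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics, 20*, 119–154.

Diouane, Y., Gratton, S., & Vicente, L. N. (2015). Globally convergent evolution strategies. *Mathematical Programming, 152*, 467–490.

El Bakkali, T., et al. (2026). *Nonsmooth optimization with zeroth order comparison feedback*. Preprint.

Gissler, A. (2026). *Linear convergence of evolution strategies to local minima by coupling with quadratic models*. arXiv:2611.32263.

Glasmachers, T. (2020). Global convergence of the (1+1) evolution strategy to a critical point. *Evolutionary Computation, 28*, 27–53.

He, X. (2026). *On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization*. arXiv:2612.24510.

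Ollivier, Y., Arnold, L., Auger, A., & Hansen, N. (2017). Information-geometric optimization algorithms: A unifying picture via invariance principles. *Journal of Machine Learning Research, 18*(18), 1–65.

Paul, A. K., & Bhatnagar, S. (2025). *Zeroth-order non-smooth non-convex optimization via Gaussian smoothing*. arXiv:2508.11073.

Robbins, H., & Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In J. S. Rustagi (Ed.), *Optimizing methods in statistics* (pp. 233–257). New York: Academic Press.

Roth, G., & Sandholm, W. H. (2013). Stochastic approximations with constant step size and differential inclusions. *SIAM Journal on Control and Optimization, 51*, 525–555.

Rudolph, G. (1997). Convergence rates of evolutionary algorithms for a class of convex objective functions. *Control and Cybernetics, 26*, 375–390.

Scheinberg, K., & Xiong, Z. (2026). *Function-free optimization via comparison oracles*. arXiv:2604.26867.

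Sudakov, V. N., & Tsirel'son, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics, 9*, 9–18.

Touré, C., Auger, A., & Hansen, N. (2023). Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization, 86*, 163–203.

Yin, G., Rudolph, G., & Schwefel, H.-P. (1996). Analyzing the $(1,\lambda)$ evolution strategy via stochastic approximation methods. *Evolutionary Computation, 3*(4), 473–489.
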